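```latex
\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}}

\begin{document}

\title{Scheduling a Two-Product Make-to-Stock Queue:\\
The Exact Price of FCFS under Common Cost Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kanavetas and Kosarevskaia maximize welfare in a two-product Markovian make-to-stock queue under first-come-first-served (FCFS) production, and leave other service disciplines open. This paper determines how much those disciplines can gain when the products have a common holding cost and a common waiting cost. For all demand rates, no base-stock system with a non-idling discipline lowers the optimal FCFS cost, or the planner's welfare shortfall, by more than the factor $\log_3 4=1.2618\ldots$, and this constant is best possible. With $n$ products, the corresponding factor is $(1+o(1))\sqrt{n/(2\ln n)}$. Examples show that no constant factor holds for arbitrary unequal waiting costs, or for the profit shortfall of a producer with fixed prices.
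\end{abstract}

\section{Introduction}

A facility that produces in order of arrival will sometimes replenish a well-stocked product while customers wait for another one. A scheduler who watches the inventories can avoid part of this waste. The drawback is that first-come-first-served (FCFS) production has explicit performance formulas, on which equilibrium and welfare calculations depend, while better disciplines usually do not. It is therefore useful to know how much an analysis restricted to FCFS can miss.

\textit{--~FCFS and longest-queue production.} The FCFS base-stock system is treated by Buzacott and Shanthikumar \cite{BS}. Zheng and Zipkin \cite{ZZ} solve the system with two identical products under the rule that serves the longest queue, and compare it with FCFS; see also Flatto \cite{Flatto}. Zipkin \cite{Zipkin} extends the comparison to many products by approximation and simulation.

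\textit{--~Scheduling make-to-stock queues.} Wein \cite{Wein} studies the control problem in heavy traffic. Ha \cite{Ha} and de V\'ericourt et al.\ \cite{VKD} describe optimal two-product policies through base-stock levels and switching curves. Bertsimas and Paschalidis \cite{BP} estimate stockout probabilities by large deviations. Static priorities are evaluated in \cite{Carr,ASH}. Tight worst-case guarantees for simple policies are available in other inventory models, such as lost-sales systems \cite{Hu}. We know of no earlier tight guarantee for FCFS in the present model, even for two identical products.

\textit{--~Strategic customers.} Joining decisions in unobservable queues go back to Edelson and Hildebrand \cite{EH}. They are combined with single-product make-to-stock production in \cite{Oz,Li}.

Our starting point is the two-product model of Kanavetas and Kosarevskaia \cite{KK}. They characterize the joining equilibria and solve the producer's and the planner's problems under FCFS. They also point out that FCFS may be suboptimal, and propose other disciplines as a research direction.

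We prove a lower bound on the cost of every non-idling discipline with base-stock control. If the two products share their holding and waiting cost rates, this cost is at least $\log_4 3=0.7924\ldots$ times the optimal FCFS cost. The bound holds for all demand rates, has no additive term, and cannot be raised. Consequently, scheduling can close at most $20.8\%$ of the gap between the optimal welfare of \cite{KK} and the welfare of serving everyone at no cost. The usual relaxations, which give each product its own server or merge the products, are too weak to yield this constant. The additional ingredient is a lower bound on how often one product is in stock while the other is backlogged.

We also mark the limits of the guarantee. With $n$ products and common cost rates, the worst-case ratio is asymptotic to $\sqrt{n/(2\ln n)}$. With two products, it grows linearly in the ratio of the waiting costs, and its analogue for a producer with fixed prices is infinite.

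Section~\ref{sec:model} describes the model, and Section~\ref{sec:queue} derives the queueing bounds. Section~\ref{sec:price} determines the worst-case cost ratios. Sections~\ref{sec:planner} and~\ref{sec:producer} treat the planner and the producer. The appendices contain the full versions of all sketched proofs.

\section{Model Description}\label{sec:model}

\subsection{Production and Service Disciplines}

There are $n$ products; the model of \cite{KK} has $n=2$. Type-$i$ customers arrive in independent Poisson streams of rates $\Lambda_i$. Production times are exponential with a common rate, which we take to be $1$, and $\sum_i\Lambda_i<1$. Joining decisions do not depend on the state, so joining customers form Poisson streams of rates $\lambda_i\le\Lambda_i$.

Each joining customer creates one production job. If $N_i$ jobs of type $i$ are outstanding and the base-stock level is $S_i\in\mathbb Z_+$, the inventory is $(S_i-N_i)^+$ and the backlog is $(N_i-S_i)^+$. Write $N=\sum_iN_i$ and $S=\sum_iS_i$.

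A \emph{discipline} selects at each instant the type of job to be processed. It may use the entire past, randomize and preempt. It may not idle while $N\ge1$. Under every discipline, $N$ is thus an M/M/1 queue, with load and mean
\[
\rho=\sum_i\lambda_i,\qquad m=\frac{\rho}{1-\rho}.
\]

Costs are lower limits of expected time averages, starting from $N=0$. Since $N(t)$ is stochastically dominated by a geometric variable, the cost is attained by a limit point of the time-averaged laws of $(N_1,\dots,N_n)$ and the type in service. We write $\Pp$ and $\E$ for this limit law. Under it, the flow into any set of states equals the flow out, because the numbers of entries and exits differ by at most one.

\subsection{Costs}

Except in Section~\ref{sec:asym}, all products have the same holding cost $h>0$ and the same waiting cost $c>0$ per unit time. We normalize $h=1$ and put
\[
b=1+c,\qquad L=\ln b,\qquad B=\sum_i\E(N_i-S_i)^+ .
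\]
By Little's law, the total holding and waiting cost is
\begin{equation}\label{eq:cost}
C=\sum_i\E(S_i-N_i)^++cB=S-m+bB .
\end{equation}
Let $\Phi$ be the FCFS cost at the best base-stock levels for the same rates. The \emph{price of FCFS} is
\[
\alpha_n=\sup\frac{\Phi}{C},
\]
where the supremum is over $c$, the rates with $0<\rho<1$, and the competing base-stock levels and discipline.

\section{Queueing Analysis and Cost Bounds}\label{sec:queue}

\subsection{Baseline Results for FCFS}

Under FCFS, $N_i$ is geometric with ratio $r_i=\lambda_i/(1-\rho+\lambda_i)$ and mean $m_i=\lambda_i/(1-\rho)$ \cite[Section~4.4]{BS}. Hence
\[
\Phi=\sum_i\varphi(r_i),\qquad
\varphi(r)=\min_{k\in\mathbb Z_+}\Big\{k-\frac r{1-r}+\frac{b\,r^{k+1}}{1-r}\Big\}.
\]
The minimizer is the base-stock level found in \cite[Proposition~6.1]{KK}. We need three properties of the minimum.

\begin{lemma}[Optimal Single-Product Cost]\label{lem:phi}
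Let $0<r<1$.
\begin{enumerate}
\item $\dfrac{L}{\ln(1/r)}-1\le\varphi(r)\le\min\Big\{\dfrac{L}{\ln(1/r)},\dfrac{cr}{1-r}\Big\}$.
\item If $0<r'\le r^k$ for a positive integer $k$, then $\varphi(r')\le\varphi(r)/k$.
\item $\varphi(r)(1-r)/r$ is nonincreasing in $r$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:phi}.

\subsection{Dedicated and Pooled Relaxations}

No product can do better than with a server of its own, and the system cannot do better than with interchangeable products. The next lemma records these standard relaxations. We will combine them with the conservation law $\sum_i\E N_i=m$, as in the achievable-region method \cite{CM}.

\begin{lemma}[Two Relaxations]\label{lem:relax}
Every discipline satisfies the following.
\begin{enumerate}
\item $B\ge m\rho^S$, and $S-m+Am\rho^S\ge m\ln A$ for all $A>0$. In particular, $C\ge mL$.
\item $\Pp\{N_i\ge k\}\ge\lambda_i^k$, \ $\E N_i\ge\lambda_i/(1-\lambda_i)$, and $\E(N_i-S_i)^+\ge\lambda_i^{S_i}\,\E N_i$.
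\item $C\ge\sum_i\varphi(\lambda_i)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:relax}.

\subsection{Misplaced Inventory}

The pooled bound $B\ge m\rho^S$ is tight only if a product is never in stock while another is backlogged. Random arrivals make this impossible. For two products with $\lambda_1\ge\lambda_2>0$, define
\begin{equation}\label{eq:ws}
w=\frac1m,\qquad s=\frac{\lambda_2}{\rho}\in\big(0,\tfrac12\big],\qquad
\eta=w^2\min\Big\{s,\ \frac1{3+2w}-\frac1{(3+2w)^3}\Big\}.
\end{equation}

\begin{lemma}[Excess Backlog]\label{lem:excess}
For two products with $\lambda_1\ge\lambda_2>0$, every discipline satisfies
\[
B\ge m\rho+\frac{(1-\rho)\lambda_2}{1+\lambda_1}\quad\text{if }S=1,
\qquad
B\ge(1+\eta)\,m\rho^S\quad\text{if }S\ge2 .
\]
\end{lemma}

The proof is in Appendix~\ref{app:excess}. The factor $1+\eta$ does not depend on the base-stock levels. This allows it to offset the effect of integer stock levels, which would otherwise leave an additive error in the cost comparison.

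\section{The Price of FCFS}\label{sec:price}

\subsection{Two Products}

\begin{proposition}\label{prop:two}
For two products with common holding and waiting costs, all rates with $\rho<1$, all base-stock levels and every discipline,
\[
\Phi\le(\log_34)\,C .
\]
No smaller constant is valid, even for $\lambda_1=\lambda_2=1/4$. Thus $\alpha_2=\log_34$.
\end{proposition}

\begin{proof}[Proof sketch]
The cases $S\le1$ are computed directly. For $S\ge2$, the dedicated relaxation suffices at low loads, and Lemma~\ref{lem:excess} suffices at high loads. In between, we take a geometric mean of Lemma~\ref{lem:excess} and a dedicated bound strengthened by the conservation law. Sharpness is shown by serving the longest queue and letting $c\to\infty$. Appendix~\ref{app:two} gives the complete proof.
\end{proof}

The constant has a simple origin. At $\lambda_1=\lambda_2=1/4$, one more unit of each product divides the FCFS backlog by $3$. Under the longest-queue rule it asymptotically divides the backlog by $4$. At this load the dedicated and pooled relaxations have the same decay rate, since $\lambda_i=\rho^2$.

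\subsection{Many Products}

\begin{proposition}\label{prop:many}
With common holding and waiting costs,
\[
\alpha_n=(1+o(1))\sqrt{\frac{n}{2\ln n}}\qquad\text{as }n\to\infty .
\]
\end{proposition}

\begin{proof}[Proof sketch]
The extremal system has one high-volume product and $n-1$ slow movers. Under FCFS each slow mover costs as much as one unit of stock. It is much cheaper to make the slow movers to order with priority, which is the ``No B/C'' policy of \cite{Carr}. For the converse, we separate the products that the competitor stocks from those it does not. The former contribute only $O(\ln n)$ to the ratio. See Appendix~\ref{app:many}.
\end{proof}

Equal cost rates therefore do not make FCFS nearly optimal for a wide product range.

\subsection{Waiting-Cost Asymmetry}\label{sec:asym}

The main experiment of \cite{KK} keeps the holding costs equal and varies $\kappa=c_2/c_1$.

\begin{proposition}\label{prop:kappa}
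For two products with a common holding cost and $c_2=\kappa c_1$, where $\kappa\ge1$ is fixed, the supremum of $\Phi/C$ lies between $\kappa$ and $\kappa\log_34$.
\end{proposition}

\begin{proof}
Lowering $c_2$ to $c_1$ does not increase $C$ and divides $\Phi$ by at most $\kappa$. Proposition~\ref{prop:two} then gives the upper bound.

For the lower bound, take $\lambda_1=\varepsilon-\varepsilon^2$, $\lambda_2=1-\var\varepsilon$ and $h\ge c_2/\varepsilon^2$. Since $c_im_i\le h$, FCFS optimally holds no stock, and $\Phi\ge c_2(1-\varepsilon)/\varepsilon^2$. With no stock and preemptive priority for product~2, $C\le c_1/\varepsilon^2+c_2/\varepsilon$. Now let $\varepsilon\to0$.
\end{proof}

\section{Social Planner's Problem}\label{sec:planner}

A served type-$i$ customer receives a reward $R_i>0$, so social welfare is $\mathrm{SW}=\sum_i\lambda_iR_i-C$. The planner of \cite{KK} chooses the rates $\lambda_i\le\Lambda_i$ and the base-stock levels under FCFS. Call the optimal value $\mathrm{SW}^{\mathrm F}$, and let $\mathrm{SW}^*$ be the supremum when the discipline can also be chosen. We measure both by their \emph{shortfall} from $V=\sum_i\Lambda_iR_i$.

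\begin{proposition}\label{prop:welfare}
With common holding and waiting costs, and arbitrary rewards and potential arrival rates,
\[
V-\mathrm{SW}^{\mathrm F}\le\alpha_n\,(V-\mathrm{SW}^*),
\]
and $\alpha_n$ is the best possible constant. For two products,
\[
\mathrm{SW}^*-\mathrm{SW}^{\mathrm F}\le(1-\log_43)\,(V-\mathrm{SW}^{\mathrm F}).
\]
\end{proposition}

\begin{proof}
A plan with rates $\lambda$ has shortfall $\sum_iR_i(\Lambda_i-\lambda_i)+C$. Switching to FCFS at the same rates, with the best stock levels, preserves the first term and multiplies the second by at most $\alpha_n$.

For sharpness, take rates $\Lambda$ and a competitor for which $\Phi/C$ is close to $\alpha_n$, and let all rewards tend to infinity. Then $V-\mathrm{SW}^*\le C$. Also, $V-\mathrm{SW}^{\mathrm F}$ tends to $\Phi(\Lambda)$, because $\Phi$ is nonnegative and continuous in the rates.
\end{proof}

Any equilibrium of the unobservable joining game is a feasible plan. The proposition thus also bounds the welfare that can be reached by combining a new discipline with fixed prices, tolls or subsidies.

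\section{Producer's Decision Problem}\label{sec:producer}

In the decentralized model of \cite{KK}, prices $p_i$ are fixed. A customer joins if $R_i-p_i$ exceeds the expected waiting cost, balks if it is smaller, and may randomize at equality. The producer earns revenue less holding cost. Define the \emph{profit shortfall} as $\sum_ip_i\Lambda_i$ minus this profit.

\begin{proposition}\label{prop:producer}
For every $K$, there is a two-product system with common costs, rewards and prices that has the following property. Some priority rule and base-stock pair induce a unique equilibrium, with positive profit shortfall. Under FCFS, every base-stock pair and every equilibrium have a profit shortfall at least $K$ times as large.
\end{proposition}

The proof is in Appendix~\ref{app:producer}. The planner can trade the delay of one type against that of the other. The producer must satisfy each type separately, and under FCFS this can require stocking a product whose demand is tiny.

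\section{Conclusion}

For two products with common cost rates, non-idling disciplines can improve the planner's solution in \cite{KK} by a worst-case factor of exactly $\log_34$, measured in cost or in welfare shortfall. The factor grows like $\sqrt{n/(2\ln n)}$ with the number of products, and it has no finite analogue for a producer with fixed prices. For unequal waiting costs, we have determined the worst-case ratio only to within a factor $\log_34$. Its exact dependence on $\kappa$ remains open.

\begin{appendices}

\section{Queueing Analysis Proofs}

\subsection{Optimal Single-Product Cost}\label{app:phi}

\begin{proof}[Proof of Lemma~\ref{lem:phi}]
Raising the stock from $k$ to $k+1$ changes the cost by $1-br^{k+1}$. So $k$ is optimal for $r^{-k}\le b\le r^{-k-1}$, and the costs at the two endpoints are $k$ and $k+1$. As a function of $b\ge1$, $\varphi(r)$ is therefore the concave piecewise linear interpolation of the points $(r^{-k},k)$, $k\in\mathbb Z_+$.

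\step{Part 1.} These points lie on the increasing concave curve $\ln b/\ln(1/r)$, which gives the two logarithmic bounds. The remaining bound is the cost at $k=0$.

\step{Part 2.} The interpolation shows that $\varphi$ is nondecreasing in $r$. Moreover, $k\varphi(r^k)$ interpolates every $k$-th node of the concave function $\varphi(r)$, so $k\varphi(r^k)\le\varphi(r)$.

\step{Part 3.} Let $r'\le r$, $u=1/r-1$ and $v=1/r'-1\ge u$. We must show $\varphi(r')\ge(u/v)\varphi(r)$. The left side is concave in $b$, so it suffices to check the nodes $b=(1+u)^k$ of the right side.

Write $ku/v=j+\theta$ with $j\in\mathbb Z_+$ and $0\le\theta<1$. The function $\varphi(r')$ reaches $j+\theta$ at $b=(1+v)^j(1+\theta v)$. After padding with ones, this is a product of $k$ factors with average $1+u$. It is thus at most $(1+u)^k$, as required.
\end{proof}

\subsection{The Two Relaxations}\label{app:relax}

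\begin{proof}[Proof of Lemma~\ref{lem:relax}]
We have $B\ge\E(N-S)^+=m\rho^S$. Since $\rho\ge e^{-1/m}$, we also have $A\rho^S\ge1+\ln A-S/m$. With \eqref{eq:cost}, this proves part~1.

Flow balance for the set $\{N_i>k\}$ gives
\begin{equation}\label{eq:level}
\Pp\{N_i=k+1\}\ge\lambda_i\,\Pp\{N_i=k\}.
\end{equation}
Summing over $k$ once gives $\Pp\{N_i\ge k+1\}\ge\lambda_i\Pp\{N_i\ge k\}$. Summing again gives $\E(N_i-k-1)^+\ge\lambda_i\E(N_i-k)^+$. Part~2 follows.

By \eqref{eq:level}, the numbers $(\Pp\{N_i=k\}-\lambda_i\Pp\{N_i=k-1\})/(1-\lambda_i)$ form a probability distribution on $\mathbb Z_+$. Its convolution with the geometric law of ratio $\lambda_i$ is the law of $N_i$. The cost of product $i$ is therefore an average of costs of a dedicated system at integer stock levels. Negative levels cost more than level zero, so this average is at least $\varphi(\lambda_i)$.
\end{proof}

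\subsection{Excess Backlog}\label{app:excess}

\begin{proof}[Proof of Lemma~\ref{lem:excess}]
For $\{i,j\}=\{1,2\}$, put
\[
\zeta_i=\frac{\lambda_i}{1+\rho},\qquad
\varepsilon_i=\frac{\lambda_i}{1+\lambda_j}=\zeta_i(1+\varepsilon_i),\qquad
\pi_k=\Pp\{N=k\}=(1-\rho)\rho^k .
\]
Note that $\zeta_1\ge\zeta_2$ and $\varepsilon_1\ge\varepsilon_2$. Define
\[
H_i=\{N_i\ge S_i,\ N_j<S_j\},\qquad O_i=\{N_i>S_i,\ N_j<S_j\}.
\]
On $O_i$ the total backlog exceeds $(N-S)^+$ by at least one. Hence
\begin{equation}\label{eq:O}
B\ge m\rho^S+\Pp(O_1)+\Pp(O_2).
\end{equation}

\step{Step 1: Two Flow Inequalities.}
A type-$i$ arrival moves $H_i\setminus O_i$ into $O_i$. The set $O_i$ can be left only by a service completion or a type-$j$ arrival. Thus $(1+\lambda_j)\Pp(O_i)\ge\lambda_i\Pp(H_i\setminus O_i)$, that is, $\Pp(O_i)\ge\zeta_i\Pp(H_i)$.

Let $a_i=\Pp(H_i\cap\{N=S-1\})$ and $a_i'=\Pp(H_i\cap\{N=S-2\})$. The same reasoning, applied to the set $\{N\ge S,\ N_j<S_j\}\subset H_i$, shows that this set has probability at least $\varepsilon_ia_i$. Therefore
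\begin{equation}\label{eq:Oi}
\Pp(O_i)\ge\zeta_i\big[(1+\varepsilon_i)a_i+a_i'\big]=\varepsilon_ia_i+\zeta_ia_i' .
\end{equation}
Every state with $N=S-1$ lies in exactly one $H_i$, so $a_1+a_2=\pi_{S-1}$. For $S=1$ this gives $\Pp(O_1)+\Pp(O_2)\ge\varepsilon_2(1-\rho)$, which is the first claim.

\step{Step 2: The Level $S-2$.}
Let $S\ge2$. The only possible state with $N=S-2$ outside $H_1\cup H_2$ is $(S_1-1,S_2-1)$. Let $u$ be its probability, with $u=0$ if some $S_i=0$. Then $a_1'+a_2'=\pi_{S-2}-u$. Flow balance at $(S_1,S_2-1)$ gives $a_1\ge\zeta_1u$. By \eqref{eq:Oi},
\[
\Pp(O_1)+\Pp(O_2)\ge\varepsilon_2\pi_{S-1}+(\varepsilon_1-\varepsilon_2)\zeta_1u+\zeta_2(\pi_{S-2}-u).
\]
The right side is affine in $u\in[0,\pi_{S-2}]$. After division by $\pi_{S-1}$, its value at $u=0$ is $\varepsilon_2+s/(1+\rho)\ge s$. Its value at $u=\pi_{S-2}$ is
\[
\varepsilon_2+\frac{(\varepsilon_1-\varepsilon_2)(1-s)}{1+\rho}
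=\frac{\rho\,[(1-s)^2+(1+\rho)s^2]}{(1+\lambda_1)(1+\lambda_2)}
\ge\frac{4\rho(1+\rho)}{(2+\rho)^3}
=\frac1{3+2w}-\frac1{(3+2w)^3}.
\]
Here the bracket is at least $(1+\rho)/(2+\rho)$, and the denominator is at most $(1+\rho/2)^2$. Since $\pi_{S-1}=w^2m\rho^S$, the second claim follows from \eqref{eq:O}.
\end{proof}

\section{Two-Product Proofs}\label{app:two}

\subsection{The Cost Inequality}

\begin{proof}[Proof of the inequality in Proposition~\ref{prop:two}]
Write $\alpha=\log_34=1.261859\ldots$. If one rate is zero, Lemma~\ref{lem:relax}(3) gives $\Phi\le C$. So let $\lambda_1\ge\lambda_2>0$, and use the coordinates $(w,s)$ of \eqref{eq:ws}. In these coordinates,
\[
\rho=\frac1{1+w},\qquad m_1=\frac{1-s}w,\qquad m_2=\frac sw,\qquad
\ell:=\ln\frac1\rho=\ln(1+w).
\]
Step~1 treats $S\le1$. For $S\ge2$, we cover the strip $w>0$, $0<s\le\frac12$ by rectangles. Monotonicity and convexity reduce each rectangle to evaluations at its corners. All tabulated values are rounded in the safe direction.

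\step{Step 1: At Most One Unit of Stock.}
If $S=0$, then $C=cm\ge\Phi$.

Let $S=1$, and put $\varepsilon=\lambda_2/(1+\lambda_1)=s/(2+w-s)$. By \eqref{eq:cost} and Lemma~\ref{lem:excess},
\[
C\ge C_0:=(1-\rho)(1+\varepsilon)+cB_0,\qquad B_0=m\rho+(1-\rho)\varepsilon .
\]
FCFS with stock $(0,0)$ or $(1,0)$ gives $\Phi\le\min\{cm,\ 1-r_1+c(m-r_1)\}$. These two lines in $c$ meet at $c=1/m_1$, with value $1/(1-s)$. It suffices to compare them with $\alpha C_0$ at this point, and to compare the slopes beyond it.

At the meeting point,
\[
(1-s)C_0=1-(1-\rho)\varepsilon\ge1-\rho(1-\rho)/2\ge7/8>1/\alpha .
\]
For the slopes, use $\varepsilon\le1/(3+2w)$ and $\rho/(1-\lambda_2)\le1/w$ to obtain
\[
\frac{m-r_1}{B_0}-1=\frac{\rho}{1-\lambda_2}\cdot\frac{w^2\varepsilon}{1+w^2\varepsilon}
\le\frac{w}{w^2+2w+3}\le\frac1{2+2\sqrt3}<\alpha-1 .
\]
From now on, $S\ge2$.

\step{Step 2: Where the Dedicated Relaxation Suffices.}
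Lemma~\ref{lem:phi}(3) gives
\[
\Phi\le(1+m_2)\varphi(\lambda_1)+(1+m_1)\varphi(\lambda_2).
\]
Suppose that $\lambda_2\le\lambda_1^k$, or equivalently $\frac s{1-s}\le\big(\frac{1-s}{1+w}\big)^{k-1}$. Then $\varphi(\lambda_2)\le\varphi(\lambda_1)/k$. Since $m_1\ge m_2$, Lemma~\ref{lem:relax}(3) yields
\[
\frac\Phi C\le1+\frac{km_2+m_1}{k+1}=1+\frac{1+(k-1)s}{(k+1)w}.
\]
In each of the following regions, the hypothesis holds and the right side is below $1.2618$:
\begin{equation}\label{eq:light}
\begin{array}{lll}
k=1: & w\ge1.91, & s\le1/2;\\
k=2: & 1.53\le w\le1.91, & s\le1/5;\\
k=3: & 1.15\le w\le1.53, & s\le1/10 .
\end{array}
\end{equation}

\step{Step 3: Eliminating the Waiting Cost.}
Define
\[
y(w,s)=\frac1\alpha\Big[\frac{w}{\ln(1+\frac w{1-s})}+\frac{w}{\ln(1+\frac ws)}\Big],\qquad
\chi=\frac1y-1+\ln y,\qquad \delta=\ell-\frac wy ,
\]
and let $G=my$. Lemma~\ref{lem:phi}(1) gives $\Phi\le\alpha GL$, so it suffices to prove $C\ge GL$.

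If $y\le1$, this follows from $C\ge mL$. We therefore assume $y>1$, where $\chi$ increases with $y$. Inserting $bB\ge G+G\ln(bB/G)$ into \eqref{eq:cost} shows that $C\ge GL$ whenever
\begin{equation}\label{eq:goal}
Q:=\ln\frac{B}{m\rho^S}\ \ge\ \chi+S\delta .
\end{equation}

We use three facts about these functions.
\begin{enumerate}
\item[(a)] \emph{The function $y$ is increasing and concave in $w$, and both $y$ and $\delta$ are nondecreasing in $s\le\frac12$.} Indeed, $w/\ln(1+w/s)=\int_0^1s^{1-u}(s+w)^u\,du$ is jointly concave and increasing in $w$, and $y$ is symmetric about $s=\frac12$.
\item[(b)] \emph{For fixed $s$, $\delta$ is convex in $\ell$.} The functions $u_1=\ln(1+\frac{e^\ell-1}{1-s})$ and $u_2=\ln(1+\frac{e^\ell-1}s)$ are concave in $\ell$. The expression $w/y=\alpha/(u_1^{-1}+u_2^{-1})$ is concave and increasing in $(u_1,u_2)$.
\item[(c)] \emph{We have $\delta(1,s)\le0$, and $\chi\le0.0597+0.142\,(w-1)$ for $w\ge1$.} At $(w,s)=(1,\frac12)$, one finds $y=1/\ln2$, $\delta=0$, $\chi<0.0597$ and $\partial y/\partial w<0.568$. Now use (a) and $d\chi/dy=(y-1)/y^2\le\frac14$.
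\end{enumerate}
Since $y(\frac14,\frac12)<0.98$, fact (a) settles the range $w\le\frac14$.

\step{Step 4: Where the Excess Backlog Suffices.}
Lemma~\ref{lem:excess} says that
\begin{equation}\label{eq:Q1}
Q\ge\ln(1+\eta).
\end{equation}
As $S\ge2$, this implies \eqref{eq:goal} if $\delta\le0$ and $\chi+2\delta\le\ln(1+\eta)$.

Table~\ref{tab:pool} verifies both conditions on five rectangles. By (a), $\chi$ is bounded by its value at the corner with the largest $w$ and $s$. By (a) and (b), $\delta$ is largest at one of the two corners with the largest $s$. The last three rows use $\eta\ge\frac9{16}\cdot\frac1{18}$, $\eta\ge\frac9{16}\cdot\frac1{10}$ and $\eta\ge\frac9{16}\cdot0.192$, respectively.

\begin{table}[ht]
\centering
\caption{Rectangles Settled by the Excess Backlog}\label{tab:pool}
\begin{tabular}{ccccc}
\toprule
$w$ & $s$ & $\chi\le$ & $\delta\le$ & $\ln(1+\eta)\ge$\\
\midrule
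$[0.25,0.75]$ & $(0,1/2]$ & $0.0312$ & $-0.0184$ & $0$\\
$[0.75,1.15]$ & $(0,1/18]$ & $0.0593$ & $-0.0328$ & $0$\\
$[0.75,1.15]$ & $[1/18,1/10]$ & $0.0652$ & $-0.0179$ & $0.0307$\\
$[0.75,1]$ & $[1/10,1/5]$ & $0.0549$ & $-0.0112$ & $0.0547$\\
$[0.75,1]$ & $[1/5,1/2]$ & $0.0597$ & $0$ & $0.1025$\\
\bottomrule
\end{tabular}
\end{table}

Together with \eqref{eq:light}, this leaves only the region
\begin{equation}\label{eq:rest}
(w,s)\in\big([1,1.91]\times[\tfrac15,\tfrac12]\big)\cup\big([1,1.53]\times[\tfrac1{10},\tfrac15]\big),
\end{equation}
which we assume for the rest of the proof.

\step{Step 5: A Second Backlog Bound.}
Let $\ell_i=\ln(1/\lambda_i)$, and put
\[
t=\frac{\ell_1}{\ell_1+\ell_2}\le\frac12,\qquad
\gamma=\frac{\ell_1\ell_2}{\ell_1+\ell_2},\qquad
z=\frac{\ell_1\,\E N_1}{\ell_2\,\E N_2}.
\]
Apply Lemma~\ref{lem:relax}(2), and then the arithmetic--geometric mean inequality with weights $1-t$ and $t$. Since $\E N_1+\E N_2=m$, we obtain
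\[
B\ge\Big(\frac{\E N_1}{1-t}\Big)^{1-t}\Big(\frac{\E N_2}{t}\Big)^{t}e^{-\gamma S}
=m\,e^{-J(t,z)-\gamma S},
\]
where
\[
J(t,z)=\ln\big(t+(1-t)z\big)-(1-t)\ln z .
\]

We claim that $2\gamma\le\ln(2/\rho)$. Put $x=1-2s$, $D=\operatorname{artanh}x$, $v=-\frac12\ln(1-x^2)$ and $M=\ln(2/\rho)+v$. Then $\ell_1=M-D$ and $\ell_2=M+D$, so $2\gamma=M-D^2/M$. The claim is thus equivalent to $D^2\ge vM$. Now
\[
\frac{d(D^2)}{dv}=\frac{2D}x=2\sum_{j\ge0}\frac{x^{2j}}{2j+1}
\ge2+2\sum_{j\ge1}\frac{x^{2j}}{3j}=2+\frac{4v}3 ,
\]
so $D^2\ge v(2+2v/3)$. It remains to check $\ln(2/\rho)+v/3\le2$. On \eqref{eq:rest}, the left side is at most $\ln5.82-\frac16\ln0.36<1.94$. This proves the claim, and hence
\begin{equation}\label{eq:Q2}
Q\ge Sg-J(t,z),\qquad g=\tfrac12(\ell-\ln2).
\end{equation}

\step{Step 6: Bounding $J$ for Every Discipline.}
The constraints $\E N_i\ge\lambda_i/(1-\lambda_i)$ and $\E N_1+\E N_2=m$ give
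\[
(1-\rho)z_0\le z\le Z(w,s):=\frac{z_0}{1-\rho},\qquad
z_0=\frac{\lambda_1\ell_1}{\lambda_2\ell_2}.
\]
Let $\psi$ be the logarithmic derivative of the concave function $\lambda\ln(1/\lambda)$. It is decreasing, and $\lambda_1\le\frac12$, $\lambda_2\le\frac14$. Hence
\[
-\frac1\rho\,\frac{\partial\ln z_0}{\partial s}=\psi(\lambda_1)+\psi(\lambda_2)
\ge\psi(\tfrac12)+\psi(\tfrac14)=6-\frac4{\ln2}>0 .
\]
So $Z$ decreases in $s$. Also $z_0\ge1$, and thus $z\ge\frac12$.

Next, the inequality $\sinh^{-2}u\ge u^{-2}-\frac13$, together with $\ell_1\ge\ell$ and $\ell_2\le\ln29.1<\sqrt{12}$, gives
\[
\frac{\partial^2\ln Z}{\partial\ell^2}=\frac1{4\sinh^2(\ell/2)}-\frac1{\ell_1^2}+\frac1{\ell_2^2}\ge0 .
\]
Finally, $t$ increases in both $w$ and $s$. On a rectangle $[1,w_+]\times[s_-,s_+]$ inside \eqref{eq:rest}, we therefore have $t\le\bar t$ and $z\le\bar z$ for any numbers with
\begin{equation}\label{eq:corners}
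t(w_+,s_+)\le\bar t\le\tfrac12,\qquad \bar z\ge\max\{Z(1,s_-),Z(w_+,s_-)\}.
\end{equation}

For $z\ge1$ and $t\le\frac12$, the function $J$ is nondecreasing in $z$. It is also nondecreasing in $t$, because $\partial J/\partial t\ge\ln z-2(z-1)/(z+1)\ge0$. For $\frac12\le z\le1$, Hoeffding's lemma gives $J\le(\ln z)^2/8<0.061$. Consequently,
\[
J(t,z)\le\bar J\qquad\text{whenever}\qquad \bar J\ge\max\{0.061,\ J(\bar t,\bar z)\}.
\]

\step{Step 7: Combining the Two Bounds.}
On such a rectangle, choose $\theta\in[0,1]$ with
\begin{equation}\label{eq:theta}
\theta\ge\delta(w_+,s_+)/g(w_+).
\end{equation}
The function $\delta(w,s_+)-\theta g$ is convex in $\ell$, and it is nonpositive at $w=1$ and at $w=w_+$. By (a), $\delta\le\theta g$ on the whole rectangle. Adding \eqref{eq:Q1} and \eqref{eq:Q2} with weights $1-\theta$ and $\theta$ thus proves \eqref{eq:goal} for every $S\ge2$, provided that
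\begin{equation}\label{eq:last}
(1-\theta)\ln(1+\eta)-\theta\bar J\ge0.0597+0.142\,(w-1).
\end{equation}

Put $s_*=\min\{s_-,0.192\}$. For $w\ge1$ we have $\eta\ge\min\{s_*w^2,\ 0.96w^2/(3+2w)\}$. On $[1,2]$, the derivative of $\ln(1+s_*w^2)$ is at least $2s_*/(1+s_*)$. The derivative of $\ln(1+0.96w^2/(3+2w))$ is at least $\frac14$ there. Indeed, the latter statement is equivalent to
\[
-9+11.04w+0.8w^2-1.92w^3\ge0,
\]
and this cubic is concave on $[1,2]$ with value $0.92$ at both ends. Hence
\[
\ln(1+\eta)\ge\ln(1+s_*)+\sigma(w-1),\qquad
\sigma=\min\Big\{\frac14,\ \frac{2s_*}{1+s_*}\Big\}.
\]
So \eqref{eq:last} holds if
\[
A_0:=(1-\theta)\ln(1+s_*)-\theta\bar J\ge0.0597
\qquad\text{and}\qquad
A_1:=(1-\theta)\sigma\ge0.142 .
\]
Table~\ref{tab:mix} covers \eqref{eq:rest} by six rectangles. Its entries satisfy \eqref{eq:corners} and \eqref{eq:theta}, and both conditions hold in every row.
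\end{proof}

\begin{table}[ht]
\centering
\caption{Rectangles Settled by Combining the Two Bounds}\label{tab:mix}
\begin{tabular}{cccccccc}
\toprule
$[s_-,s_+]$ & $w_+$ & $\theta$ & $\bar t$ & $\bar z$ & $\bar J$ & $A_0\ge$ & $A_1\ge$\\
\midrule
$[1/3,1/2]$ & $1.91$ & $0.41$ & $0.50$ & $2.46$ & $0.099$ & $0.063$ & $0.147$\\
$[1/4,1/3]$ & $1.91$ & $0.38$ & $0.41$ & $2.84$ & $0.120$ & $0.063$ & $0.155$\\
$[1/5,1/4]$ & $1.91$ & $0.33$ & $0.36$ & $3.19$ & $0.134$ & $0.073$ & $0.167$\\
$[1/6,1/5]$ & $1.53$ & $0.23$ & $0.32$ & $3.53$ & $0.144$ & $0.085$ & $0.192$\\
$[1/8,1/6]$ & $1.53$ & $0.18$ & $0.29$ & $4.18$ & $0.166$ & $0.066$ & $0.182$\\
$[1/10,1/8]$ & $1.53$ & $0.10$ & $0.27$ & $4.80$ & $0.184$ & $0.067$ & $0.163$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Sharpness}

The longest-queue system is solved exactly in \cite{Flatto,ZZ}. We need only a tail estimate, which has a short direct derivation.

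\begin{proof}[Proof of sharpness in Proposition~\ref{prop:two}]
Let $\lambda_1=\lambda_2=\frac14$, and always process a type with the most outstanding jobs. Put $X=\max\{N_1,N_2\}$, and let
\[
o_k=\Pp\{X=k,\ N_1\ne N_2\},\qquad
d_k=\Pp\{N_1=N_2=k\}\le\Pp\{N=2k\}=\tfrac12\,4^{-k}.
\]
Flow balance for $\{X>k\}$ gives $o_{k+1}=o_k/4+d_k/2$. Since $o_0=0$, induction yields $o_k\le k4^{-k}$. Hence $\Pp\{X=k\}\le(k+1)4^{-k}$.

With $S_1=S_2=k\ge2$,
\[
B\le2\sum_{j\ge1}j\,(k+j+1)\,4^{-k-j}\le(k+3)\,4^{-k}.
\]
Choose $b=4^k/(k+3)$. As $m=1$, equation \eqref{eq:cost} gives $C\le2k$. By Lemma~\ref{lem:phi}(1),
\[
\Phi=2\varphi(\tfrac13)\ge2\big(k\log_34-\log_3(k+3)-1\big).
\]
Letting $k\to\infty$ proves $\alpha_2\ge\log_34$.
\end{proof}

\section{Many-Product Proof}\label{app:many}

\begin{proof}[Proof of Proposition~\ref{prop:many}]
\textit{Step 1: The Example.}
Choose $\rho$ so that $m=\sqrt{2n/\ln n}$. Give products $2,\dots,n$ equal rates with sum $1/\ln n$, and give product~1 the remaining load. Choose
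\[
c=\frac1{m_2}=\frac{(n-1)\ln n}{1+m},\qquad\text{so that}\qquad L=(\tfrac12+o(1))\ln n .
\]
For $i\ge2$ we have $b=1/r_i$, so $\varphi(r_i)=1$. Thus $\Phi\ge n-1$.

Now give products $2,\dots,n$ preemptive priority and no stock. Their jobs form an M/M/1 queue with load $1/\ln n$. Set $S_1=\lceil(m+1)L\rceil$. Since $\rho\le e^{-1/(m+1)}$, the mean backlog of product~1 is at most $m\rho^{S_1}\le m/b$. Hence
\[
C\le S_1+m+\frac c{\ln n-1}=(1+o(1))\Big(mL+\frac nm\Big)=(1+o(1))\sqrt{2n\ln n}.
\]
This proves the lower bound on $\alpha_n$.

\step{Step 2: Reductions for the Upper Bound.}
Discard products with rate zero. It suffices to consider instances with $\Gamma:=\Phi/C\ge\sqrt n/\ln n$. All estimates below are uniform over these instances as $n\to\infty$.

Let $f(x)=1/\ln(1+1/x)$, the logarithmic mean of $x$ and $1+x$. It is increasing and concave, with $f(0)=0$ and $f(x)\le x+\frac12$. Lemma~\ref{lem:phi} gives
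\[
\varphi(r_i)\le\min\{cm_i,\ Lf(m_i),\ (1+m)\varphi(\lambda_i)\}.
\]
By Lemma~\ref{lem:relax},
\[
\Gamma\le\min\Big\{\frac cL,\ 1+\frac n{2m},\ 1+m\Big\}.
\]
It follows that $L\ge(\frac12-o(1))\ln n$ and $m\to\infty$. For large $n$, we also have $m\le n$, $m\le C$ and $S\le C+m\le2C$.

\step{Step 3: Stocked Products.}
With $K_n=2+\ln(1+n)$, we claim that
\begin{equation}\label{eq:each}
\varphi(r_i)\le Lm_i+K_n\big(\varphi(\lambda_i)+1\big).
\end{equation}
If $\lambda_i\le(1+m)^{-2}$, then $r_i\le(1+m)\lambda_i\le\sqrt{\lambda_i}$. Lemma~\ref{lem:phi}(1) then gives $\varphi(r_i)\le2(\varphi(\lambda_i)+1)$. Otherwise, the same lemma gives $L\le2\ln(1+m)\,(\varphi(\lambda_i)+1)$, and we use $\varphi(r_i)\le Lm_i+L/2$.

Let $U=\{i:S_i=0\}$ and $\Phi_U=\sum_{i\in U}\varphi(r_i)$. At most $S\le2C$ products lie outside $U$. Summing \eqref{eq:each} over them gives
\begin{equation}\label{eq:stocked}
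\Phi-\Phi_U\le(1+3K_n)\,C .
\end{equation}
In particular, $U$ is nonempty for large $n$. Summing over all products gives $\Phi\le C+K_n(C+n)$, and hence $C=O(\sqrt n\,\ln^2n)$.

\step{Step 4: Unstocked Products.}
Let $\rho_U=\sum_{i\in U}\lambda_i$ and $m_U=(1+m)\rho_U$. Lemma~\ref{lem:relax}(2) gives $B\ge\rho_U$, so $c\rho_U\le C$. Therefore $cm_U\le2C^2=O(n\ln^4n)$. By concavity of $f$,
\[
\Phi_U\le\frac{nL}{\ln(1+n/m_U)}\le\frac{nL}{L-O(\ln\ln n)}=(1+o(1))\,n .
\]

Averaging the two lower bounds on the backlog gives $B\ge m\rho^S/L+(1-1/L)\rho_U$. Lemma~\ref{lem:relax}(1), with $A=b/L$, then yields
\[
C\ge m\ln\frac bL+\Big(1-\frac1L\Big)c\rho_U
\ge(1-o(1))\big[(1+m)L+c\rho_U\big]
\ge(2-o(1))\sqrt{L\,c\,m_U}.
\]
Since $\Phi_U\le cm_U$, we conclude that
\[
\frac{\Phi_U}C\le(1+o(1))\sqrt{\frac{\Phi_U}{4L}}\le(1+o(1))\sqrt{\frac n{2\ln n}} .
\]
Together with \eqref{eq:stocked}, this proves the upper bound.
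\end{proof}

\section{Producer's Example}\label{app:producer}

\begin{proof}[Proof of Proposition~\ref{prop:producer}]
Take $h=c=1$, $\Lambda_1=1-2\varepsilon$ and $\Lambda_2=\varepsilon$, with $0<\varepsilon\le\frac1{10}$. Choose the common surplus $\tau=R-p$ and the common price $p$ so that
\[
\frac{(1-\varepsilon)^3}{\varepsilon(1-2\varepsilon)}<\tau<\frac1\varepsilon,
\qquad
p\,\min\Big\{\varepsilon,\ \frac1\tau-\varepsilon\Big\}\ge\frac12 .
\]

\step{Step 1: A Priority Rule.}
Let $(S_1,S_2)=(2,0)$. Give type~2 preemptive priority, and keep the order of arrival within each type. The type-2 mean wait is at most $1/(1-\varepsilon)<\tau$, so all type-2 customers join.

At full participation, Little's law bounds the type-1 mean wait by $m\rho^2/\Lambda_1<\tau$. This wait is nondecreasing in $\lambda_1$. Indeed, a customer receives the unit ordered two type-1 arrivals earlier. The wait is therefore distributed as $(T-Y)^+$, where $T$ is the sojourn time of a type-1 job and $Y$ is an independent Erlang$(2,\lambda_1)$ variable. As $\lambda_1$ grows, $T$ increases and $Y$ decreases stochastically.

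Full participation is thus the unique equilibrium. Its profit shortfall is the holding cost. This is positive, and by Lemma~\ref{lem:relax}(2) it is at most $2\Pp\{N_1\le1\}\le2(1-\Lambda_1^2)\le8\varepsilon$.

\step{Step 2: FCFS.}
If $S_2\ge1$, the holding cost is at least $\Pp\{N_2=0\}=1-\lambda_2/(1-\lambda_1)\ge\frac12$.

If $S_2=0$, then in equilibrium either $\lambda_2=0$, or the type-2 mean wait $1/(1-\lambda_1-\lambda_2)$ is at most $\tau$. In both cases the lost demand is at least $\min\{\varepsilon,1/\tau-\varepsilon\}$, so the lost revenue is at least $\frac12$.

The ratio of the shortfalls is therefore at least $1/(16\varepsilon)$, which exceeds $K$ for small $\varepsilon$.
\end{proof}

\end{appendices}
\end{document}
```

Typographical correction: in the proof of Proposition 4.3, `\lambda_2=1-\var\varepsilon` should read `\lambda_2=1-\varepsilon`.
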